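\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ve}{\varepsilon}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\SOC}{\mathsf{SOC}}
\newcommand{\SDP}{\mathsf{SDP}}
\newcommand{\T}{\mathsf T}
\newcommand{\Sqr}{\mathsf{Sqr}}
\newcommand{\Prd}{\mathsf{Prd}}
\newcommand{\Pnm}{\mathsf{Pnm}}
\DeclareMathOperator{\rk}{rk}

\begin{document}
\title{An Algebraic Framework For Approximating Smooth Convex Functions Using Conic Programs of Optimal Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

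\begin{abstract}
Neural network calculus obtains products, powers, polynomials and Taylor series from a single squaring network. We carry this scheme over to convex optimization. With it we answer, for the classical smoothness classes, a question of Fawzi, Saunderson and Parrilo on how large a conic program must be to approximate a convex function to accuracy $\ve$. Let $f$ have positive definite Hessian on $[0,1]^d$, and let $n=\lceil\log_2(1/\ve)\rceil$. For analytic $f$, the optimal worst-case size has order $n^{d/2}$ for second-order cone programs and $n^{d/4}$ for semidefinite programs. For linear programs it has order $n^{\max\{1,d/2\}}$, exactly when $d\ge4$ and up to a factor $\log n$ when $d\le3$. For $f\in C^r$ with $r>2$, linear and second-order cone programs share the exact order $(\ve^{-d/r}/n)^{1/2}$. As a consequence, every convex body with analytic, positively curved boundary has lifted polyhedral approximations of polylogarithmic size.
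\end{abstract}

\tableofcontents

\section{Introduction and Motivation}

A smooth convex function of $d$ variables is within $\ve$ of a maximum of $O(\ve^{-d/2})$ affine functions (see \citealp{Dud}). If its Hessian is positive definite, no further smoothness lowers this count. Auxiliary variables can lower it dramatically: \citet{BN} approximate the Euclidean ball by the projection of a polyhedron with $O(n)$ facets, where $n=\lceil\log_2(1/\ve)\rceil$.

Similar savings are known for other functions with special structure. \citet{FSP} approximate the logarithm with $O(\sqrt n)$ second-order cone constraints, and operator monotone functions with semidefinite programs of size $O(n)$. The exponential cone is also treated by \citet{Gli} and \citet{YX}. In their Section 6, \citet{FSP} introduce the $\ve$-approximate extension complexity of a general function. They ask which properties of the function control it, for second-order cone programs and likewise for linear and semidefinite ones. For polynomial approximation, the corresponding answers are the theorems of Jackson and Bernstein. We prove conic counterparts of their rates, with lower bounds.

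Our starting point is the framework of \citet{RPN}, who treat approximants as algebraic objects. They begin with the squaring network of \citet{Yar}, a telescoping sum of periodic functions. They pass from squares to products, powers, polynomials and Taylor series, tracking the size at each step. A convex program cannot follow this chain literally, because the product network subtracts squares. We therefore run the chain on the gap between a function and its tangent planes, where a reserve of curvature pays for the subtractions. This gap has two arguments, and the two factors of a product can be charged to different arguments. The size then falls to the square root of the number of coefficients.

The paper establishes the following.
\begin{enumerate}
\item For analytic functions, the optimal sizes of second-order cone and semidefinite programs are $\Theta(n^{d/2})$ and $\Theta(n^{d/4})$ (Theorem \ref{thm:an}).
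\item For the same functions, the optimal size of linear programs is $\Theta(n^{d/2})$ when $d\ge4$. When $d\le3$ our bounds differ by a factor $\log n$.
\item The upper bounds extend to analytic, positively curved convex bodies (Corollary \ref{cor:body}).
\item For $C^r$ functions, the optimal size is $\Theta((\ve^{-d/r}/n)^{1/2})$ for both linear and second-order cone programs (Theorem \ref{thm:ho}).
\end{enumerate}
Optimality refers to the worst case in each class, and individual functions may be cheaper. To our knowledge, no polylogarithmic bound for linear programs was known for general analytic functions.

The closest general results concern the existence of exact lifts of semialgebraic sets \citep{HN,Sch} and the convergence of sums-of-squares hierarchies \citep{BR}. We borrow several tools. The passage from factorizations to programs is due to \citet{Yan} and \citet{GPT}, and \citet{Sch} writes tangent gaps as sums of weighted squares. Splitting exponents is the device of \citet{PS}. Lowering the degree at finer scales is familiar from multiple-precision arithmetic \citep{Bre}. In the $C^r$ case we share one factorization between separated cells, in the spirit of \citet{KSZ}, and save a logarithm with a dictionary, as in \citet{Yar}. Our counting argument follows \citet{Rot} and \citet{BDP}.

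Section 2 sets up the framework and states the results. The longer proofs are collected in the Appendix.

\section{Building up towards Programs of Optimal Size}

Throughout, $Q=[0,1]^d$, $0<\ve\le1/4$ and $n=\lceil\log_2(1/\ve)\rceil$. We write $|x|$ for the Euclidean norm of a vector and $|\alpha|$ for the degree of a multi-index. The positive constants $c,C$ may change from line to line and never depend on $\ve$.

\subsection{Basic Definition of Conic Programs}

\begin{definition}[Programs and their instantiation]
Let $V$ be the space of real symmetric block-diagonal matrices with blocks of orders $k_1,\dots,k_m$. A \emph{program} $\nu$ of \emph{size} $k_1+\dots+k_m$ is an affine subspace of $\R^d\times\R\times V$. Its \emph{shadow} and its \emph{instantiation} are
\[
\mathcal C(\nu)=\{(x,t):(x,t,A)\in\nu\text{ for some }A\succeq0\},\qquad
\mathfrak I(\nu)(x)=\inf\{t:(x,t)\in\mathcal C(\nu)\}.
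\]
It has type $\LP$ if all $k_i=1$, type $\SOC$ if all $k_i\le2$, and type $\SDP$ in every case. For a type $\T$, we denote by $\T(f,\ve)$ the least size of a program of that type with $|\mathfrak I(\nu)-f|\le\ve$ on $Q$.
\end{definition}

\begin{remark}
A block of order two is a three-dimensional Lorentz cone, and larger Lorentz cones decompose into these. Our sizes thus agree with the usual ones up to constants, and $\SDP\le\SOC\le\LP$. An extra linear inequality costs one block of order one. Invertible affine changes of $(x,t)$ cost nothing.
\end{remark}

\subsection{Kernels, Sums, and Convex Hulls}

\begin{definition}[Kernels and tangent gaps]
A \emph{kernel} is a function $S:X\times Y\to\R$, and its \emph{columns} are the functions $S(\cdot,y)$. We denote by $\rk_\T S$ the least size of a block structure of type $\T$ in which
\[
S(x,y)=\operatorname{tr}(A(x)Z(y)),\qquad A(x)\succeq0,\quad Z(y)\succeq0 .
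\]
No regularity is required of $A$ or $Z$. The \emph{tangent gap} of a differentiable function $f$ is
\[
D_f(x,y)=f(x)-f(y)-\nabla f(y)\cdot(x-y).
\]
\end{definition}

\begin{lemma}\label{lem:calc}
For each type the following hold.
\begin{enumerate}
\item Rank is subadditive under sums and under partitions of $X\times Y$ into rectangles. It is not increased by swapping the arguments or by a substitution $S(u(x),v(y))$.
\item If all columns are nonnegative combinations of $s$ fixed nonnegative functions, then $\rk_\LP S\le s$. One may take $s=2^d$ if the columns are nonnegative affine functions on a cube, and $s=2$ if $S=1+u(x)v(y)$ with $|u|,|v|\le1$.
\item If all columns are sums of squares from a fixed $k$-dimensional space of functions, then $S$ factors through one block of order $k$.
\item Let $X\subseteq\R^d$, let $\tilde f:X\to\R$, and let $\ell_y$, $y\in X$, be affine functions. If $\tilde f(x)-\ell_y(x)$ has rank $s$, then some program $\nu$ of size $s$ satisfies $\ell_x(x)\le\mathfrak I(\nu)(x)\le\tilde f(x)$ on $X$.
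\item The convex hull of nonempty bounded shadows of sizes $s_1,\dots,s_J$ is a shadow of size $\sum_j(s_j+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For Item (i), concatenate blocks and extend factors by zero. Item (ii) is the definition. Its special cases use the multilinear interpolation weights of the vertices and the functions $1\pm u$. For Item (iii), let $A(x)=e(x)e(x)^T$ for a basis $e$, and let $Z(y)$ be a Gram matrix of the column.

For Item (iv), define $\nu$ by the linear equations $t-\ell_y(x)=\operatorname{tr}(AZ(y))$, $y\in X$. The point $(x,\tilde f(x),A(x))$ satisfies them, and the equation with $y=x$ forces $t\ge\ell_x(x)$.

Item (v) is the construction of \citet{Bal}. Take $\lambda_j\ge0$ with sum one, multiply the constant terms in the equations of the $j$th program by $\lambda_j$, and set $(x,t)=\sum_j(x_j,t_j)$. If $\lambda_j=0$, then $(x_j,t_j)$ is a recession direction of a bounded set and so vanishes.
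\end{proof}

\subsection{The $\Sqr_\Lambda$ Kernels}

For a polynomial or power series $p(z)=\sum c_\alpha z^\alpha$, put $\|p\|_\rho=\sum|c_\alpha|\rho^{|\alpha|}$. This norm is submultiplicative, and
\begin{equation}\label{eq:shift}
|p(a)|\le\|p\|_{|a|_\infty},\qquad
\|p(a+\tau\,\cdot)\|_\rho\le\|p\|_{|a|_\infty+\tau\rho}\quad(\tau>0).
\end{equation}
A \emph{box} is a set of exponents $\Lambda=\prod_{i=1}^d\{0,\dots,m_i\}$, with \emph{sides} $m_i$. The tangent gap of $|x|^2$ is $|x-y|^2$. Our basic object contains all small perturbations of this gap at once.

\begin{definition}[The $\Sqr_\Lambda$ kernel]
The rows of $\Sqr_\Lambda$ are indexed by $x\in Q$. Its columns are indexed by pairs $(y,p)$, where $y\in Q$ and $p$ is a polynomial with exponents in $\Lambda$, with no terms of degree below two, and with $\|p\|_3\le1$. Its entries are
\[
\Sqr_\Lambda(x;y,p)=|x-y|^2+p(x-y)+2^{-n}.
\]
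\end{definition}

\begin{lemma}\label{lem:sqr}
Let $\Lambda$ be a box. Then $\rk_\T\Sqr_\Lambda\le C\kappa_\T(\Lambda)$, where $C$ depends only on $d$ and
\begin{enumerate}
\item $\kappa_\LP(\Lambda)=\sum_{k=0}^n\#\{\alpha\in\Lambda:k|\alpha|\le n\}$,
\item $\kappa_\SOC(\Lambda)=\#\Lambda$,
\item $\kappa_\SDP(\Lambda)=(\#\Lambda)^{1/2}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:sqr}.

\subsection{Products, Powers, and Polynomials}

\begin{definition}[The $\Prd_g$ and $\Pnm_g$ kernels]
For a polynomial $g$ and $x,y\in Q$, set
\[
\Prd_g=2|x-y|^2+D_g(x,y)+2\cdot2^{-n},\qquad
\Pnm_g=3|x-y|^2+D_g(x,y)+3\cdot2^{-n}.
\]
\end{definition}

Multiplying two spaces of polynomials can multiply their dimensions, but it only adds their costs.

\begin{lemma}\label{lem:prd}
Let $\Lambda',\Lambda''$ be boxes, and let $g$ have exponents in $\Lambda'+\Lambda''$ and $\|g\|_7\le1$. Then
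\[
\rk_\T\Prd_g\le C\big(\kappa_\T(\Lambda')+\kappa_\T(\Lambda'')\big).
\]
\end{lemma}

When $d$ is even we give half of the variables to each factor. When $d$ is odd, a power of one variable serves as an additional variable. The resulting sizes are
\[
\sigma_\SOC=n^{d/2},\qquad \sigma_\SDP=n^{d/4},\qquad
\sigma_\LP=\begin{cases}n^{\max\{1,d/2\}}\log n&:d\le3,\\ n^{d/2}&:d\ge4.\end{cases}
\]

\begin{lemma}\label{lem:pnm}
Let $g$ have degree at most $n$ and $\|g\|_{56}\le1$. Then $\rk_\T\Pnm_g\le C\sigma_\T$.
\end{lemma}

In both lemmas $C$ depends only on $d$. The proofs are in Appendix \ref{app:prd}.

\subsection{Analytic Functions}

\begin{theorem}\label{thm:an}
Consider functions $f$ that are real analytic near $Q$ and have positive definite Hessian on $Q$. With constants depending on $f$, the following hold for all small $\ve$.
\begin{enumerate}
\item Every such $f$ satisfies $\T(f,\ve)\le C\sigma_\T$ for each of the three types.
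\item Every such $f$ satisfies $\LP(f,\ve)\ge cn$.
\item One such $f$, independent of $\ve$, satisfies
\[
\LP(f,\ve)\ge\SOC(f,\ve)\ge cn^{d/2}\quad\text{and}\quad\SDP(f,\ve)\ge cn^{d/4}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:body}
Let $\mathcal B\subset\R^{d+1}$ be a convex body with analytic boundary of positive Gauss curvature. For each type $\T$, some shadow of size at most $C\sigma_\T$ is within Hausdorff distance $\ve$ of $\mathcal B$.
\end{corollary}

The upper bounds are proved in Appendix \ref{app:an} and the lower bounds in Appendix \ref{app:low}.

\begin{remark}
By L\"owner's integral representation, a non-affine operator monotone function on $(0,\infty)$ is analytic with negative second derivative. On compact intervals, Item (i) therefore lowers the semidefinite size $O(n)$ in Theorem 5 of \citet{FSP} to $O(n^{1/4})$. This concerns scalar arguments only, whereas their construction also applies to matrices.
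\end{remark}

\subsection{Functions of Finite Smoothness}

\begin{definition}
Let $r>2$ and $\bar r=\lceil r\rceil-1$. The $C^r$ norm is the largest of the supremum norms of the derivatives of order at most $\bar r$ and the $(r-\bar r)$-H\"older seminorms of those of order $\bar r$. The class $\mathcal H^r_B$ consists of the functions with $C^r$ norm at most $B$ on $[-1,2]^d$ and with $\nabla^2f\succeq B^{-1}I$ on $Q$.
\end{definition}

\begin{theorem}\label{thm:ho}
Let $r>2$ and $B\ge4d+1$. With constants depending only on $d,r,B$, and for all small $\ve$,
\[
c\sqrt{\frac{\ve^{-d/r}}{n}}\le\sup_{f\in\mathcal H^r_B}\SOC(f,\ve)\le\sup_{f\in\mathcal H^r_B}\LP(f,\ve)\le C\sqrt{\frac{\ve^{-d/r}}{n}}.
\]
\end{theorem}

See Appendices \ref{app:ho} and \ref{app:low}.

\section{Future Work}

We leave two groups of questions open.
\begin{enumerate}
\item We do not know whether the factor $\log n$ in $\sigma_\LP$ is necessary for $d\le3$. Nor have we determined the semidefinite size for $\mathcal H^r_B$, where our counting argument gives the lower bound $c(\ve^{-d/r}/n)^{1/4}$.
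\item Our constructions spend curvature, so degenerate Hessians require another idea. The constants are also large and the coefficients are arbitrary reals. Practical versions remain to be found.
\end{enumerate}

\appendix
\section{Proofs}

\subsection{The $\Sqr_\Lambda$ Kernels}\label{app:sqr}

\begin{definition}
A polynomial $q(z)$ is \emph{dominant} if $q(0)\ge\|q-q(0)\|_1$.
\end{definition}

A dominant polynomial is a nonnegative combination of $1$ and the functions $1\pm z^\alpha$, where $\alpha$ runs over its exponents. These functions are nonnegative on $Q$. Also, $\gamma\pm q$ is dominant for every constant $\gamma\ge\|q\|_1$.

\begin{proof}[Proof of Lemma \ref{lem:sqr}]
We begin with Item (i). Put $b=18(d+1)$, $M=4b$ and $h_k=b^{-k}$. A \emph{$k$-cell} is a cube $h_k(i+[0,1)^d)$ with $i\in\Z^d$. Fix a column $(y,p)$. Let $p_k$ consist of the terms of $p$ with $(k-1)|\alpha|\le n$, and let $P_k(z)=|z|^2+p_k(z)$. Since $p$ has no terms of degree below two,
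\begin{equation}\label{eq:Pk}
\|p_k\|_\rho\le\rho^2/9,\qquad\|P_k\|_\rho\le(d+1)\rho^2\qquad(0\le\rho\le3).
\end{equation}

Call $x\in\R^d$ \emph{$k$-near} if some point $x^{(k)}\in x+Mh_k\Z^d$ lies in the $k$-cell of $y$ or in one of its $3^d-1$ neighbours. This point is unique, and $|x^{(k)}-y|_\infty<2h_k$. Define the periodic functions
\[
G_k(x)=\begin{cases}P_k(x^{(k)}-y)&:x\text{ is $k$-near},\\ h_k^2/2&:\text{otherwise}.\end{cases}
\]
Every $x\in Q$ is $0$-near with $x^{(0)}=x$, so our column equals $G_0+2^{-n}$. We have $(n+1)b^{-n}\le2^{-n}$ and
\begin{equation}\label{eq:tele}
G_0+(n+1)b^{-n}=\sum_{k=0}^{n-1}\big(G_k-G_{k+1}+b^{-n}\big)+\big(G_n+b^{-n}\big).
\end{equation}

A \emph{$k$-tile} is the union of all translates of one $(k+2)$-cell by $Mh_k\Z^d$. There are $(Mb^2)^d$ such tiles, and they do not depend on the column. Put $\tau=h_{k+2}$, and let $z\in[0,1)^d$ be the fractional part of $x/\tau$. On a $k$-tile, nearness at the levels $k$ and $k+1$ does not vary. Each of $x^{(k)}-y$ and $x^{(k+1)}-y$, when defined, has the form $a+\tau z$ with $a$ constant on the tile. We claim that the $k$th summand of \eqref{eq:tele} is a dominant polynomial in $z$ on every $k$-tile.

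\textbf{Case 1: near at neither level.} The summand is a positive constant.

\textbf{Case 2: near at both levels.} The vector $x^{(k)}-x^{(k+1)}$ lies in $Mh_{k+1}\Z^d$ and has supremum norm less than $4h_k=Mh_{k+1}$, so it is zero. Hence $G_k-G_{k+1}=(p_k-p_{k+1})(a+\tau z)$. Every term of $p_k-p_{k+1}$ has $k|\alpha|>n$. By \eqref{eq:shift},
\[
\|(p_k-p_{k+1})(a+\tau\,\cdot)\|_1\le\|p_k-p_{k+1}\|_{3h_k}\le b^{-n}.
\]

\textbf{Case 3: near at level $k+1$ only.} Here $G_k=h_k^2/2$, while
\[
\|P_{k+1}(a+\tau\,\cdot)\|_1\le9(d+1)h_{k+1}^2\le h_k^2/2.
\]

\textbf{Case 4: near at level $k$ only.} Here $G_k-G_{k+1}$ equals $q(z)=P_k(a+\tau z)-h_{k+1}^2/2$. The point $y+a$ belongs to the tile and so is not $(k+1)$-near. Hence $\rho=|a|_\infty$ lies in $[h_{k+1},2h_k]$. By \eqref{eq:Pk},
\[
q(0)\ge\big(1-\tfrac19-\tfrac12\big)\rho^2\ge\rho^2/4.
\]
Since $\tau\le\rho/b$, replacing the step $\rho/2$ by $\tau$ multiplies every nonconstant coefficient by at most $2/b$. Therefore
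\[
\|q-q(0)\|_1\le\frac2b\Big\|P_k\Big(a+\frac\rho2\,\cdot\Big)\Big\|_1\le\frac2b(d+1)\Big(\frac{3\rho}2\Big)^2=\frac{\rho^2}4.
\]

The claim follows. The last term of \eqref{eq:tele} is dominant on every $n$-tile, because $9(d+1)h_n^2\le b^{-n}$. Thus every column is a nonnegative combination of the constant $1$ and the functions
\[
\mathbf 1_{\text{$k$-tile}}(x)\,(1\pm z^\alpha),\qquad 0\le k\le n,
\]
where either $|\alpha|\le2$, or $\alpha\in\Lambda$ and $(k-1)|\alpha|\le n$. These functions do not depend on the column, and there are at most $C\kappa_\LP(\Lambda)$ of them. This gives Item (i).

For the other items write $\Delta=x-y$ and $p(\Delta)=\sum_{i\le j}\Delta_i\Delta_jp_{ij}(\Delta)$, assigning each term of $p$ to one pair $(i,j)$. Then $\sum\|p_{ij}\|_2=\|p\|_2/4\le1/9$. Expand $p_{ij}(x-y)=\sum_{\beta\in\Lambda}\gamma_{ij\beta}x^\beta$. By \eqref{eq:shift}, $\sum|\gamma_{ij\beta}|\le1/9$. Every column is therefore a nonnegative combination of $1$, the $\Delta_i^2$, and the expressions
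\begin{equation}\label{eq:pol}
\Delta_i^2+\Delta_j^2\pm2x^\beta\Delta_i\Delta_j
=\frac{1\pm x^\beta}2(\Delta_i+\Delta_j)^2+\frac{1\mp x^\beta}2(\Delta_i-\Delta_j)^2 .
\end{equation}
Each term on the right is a square from one of the spaces $\sqrt{1\pm x^\beta}\cdot\operatorname{span}\{1,x_i\pm x_j\}$, with the two signs chosen independently. There are at most $C\#\Lambda$ such spaces, each of dimension at most two. Lemma \ref{lem:calc} gives Item (ii).

Finally, divide each exponent $\beta_i$ with remainder by $\lceil\sqrt{m_i+1}\rceil$. This writes every $x^\beta$ as a product $uv$ of two members of a fixed set of at most $C(\#\Lambda)^{1/2}$ monomials. The left side of \eqref{eq:pol} equals
\[
(u\Delta_i\pm v\Delta_j)^2+(1-u^2)\Delta_i^2+(1-v^2)\Delta_j^2 .
\]
All these squares come from one space, spanned by the functions $u$ and $\sqrt{1-u^2}$ multiplied by $1,x_1,\dots,x_d$. Lemma \ref{lem:calc}(iii) gives Item (iii).
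\end{proof}

\subsection{The $\Prd_g$ and $\Pnm_g$ Kernels}\label{app:prd}

\begin{proof}[Proof of Lemma \ref{lem:prd}]
Write each monomial of $g$ as $uv$, with the exponent of $u$ in $\Lambda'$ and that of $v$ in $\Lambda''$. Let $T_yv$ be the tangent affine function of $v$ at $y$. The functions $uv$ and $u\,T_yv$ have the same value and gradient at $y$, so
\begin{equation}\label{eq:leib}
D_{uv}(x,y)=D_{u\,T_yv}(x,y)+u(x)D_v(x,y).
\end{equation}

Regard the first term as a polynomial in $z=x-y$ with coefficients depending on $y$. It is $u(y+z)(v(y)+\nabla v(y)\cdot z)$ with the constant and linear terms removed. Its exponents lie in the box $\Lambda^+=\Lambda'+\{0,1\}^d$, and its norm $\|\cdot\|_3$ is at most $4^{\deg u+\deg v}$.

Regard the second term as a polynomial in $z=y-x$ with coefficients depending on $x$. If $v(x+z)=\sum_\gamma v_\gamma(x)z^\gamma$, it equals
\[
u(x)\sum_{|\gamma|\ge2}(|\gamma|-1)v_\gamma(x)z^\gamma .
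\]
Its exponents lie in $\Lambda''$, and its norm $\|\cdot\|_3$ is at most $\|v(x+\cdot)\|_6\le7^{\deg v}$.

Summing \eqref{eq:leib} with the coefficients of $g$, we obtain $D_g(x,y)=p'_y(x-y)+p''_x(y-x)$ with $\|p'_y\|_3\le1$ and $\|p''_x\|_3\le1$. Hence
\[
\Prd_g(x,y)=\Sqr_{\Lambda^+}(x;y,p'_y)+\Sqr_{\Lambda''}(y;x,p''_x).
\]
Since $\kappa_\T(\Lambda^+)\le2^d\kappa_\T(\Lambda')$, Lemmas \ref{lem:calc}(i) and \ref{lem:sqr} finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pnm}]
Let $a=\lfloor d/2\rfloor$ and $m=\lceil\sqrt n\rceil\ge2$.

\textbf{Case 1: $d$ is even.} We have $\Pnm_g=\Prd_g+\Sqr_{\{0\}}(x;y,0)$. Apply Lemma \ref{lem:prd} to two boxes on complementary sets of variables, each with $a$ sides equal to $n$ and the other sides zero.

\textbf{Case 2: $d$ is odd.} Introduce the power $w(x)=(x_d/8)^m$. Replace each $x_d^{i+mj}$, $0\le i<m$, by $8^{mj}x_d^iw^j$. This gives a polynomial $G$ in $d+1$ variables with $g(x)=G(x,w(x))$ and $\|G\|_7\le\|g\|_{56}\le1$. Put $\hat x=(x,w(x))$ and $\hat y=(y,w(y))$. By the chain rule,
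\[
\Pnm_g(x,y)=\Prd_G(\hat x,\hat y)+\Big[|x-y|^2-2(w(x)-w(y))^2+\partial_wG(\hat y)D_w(x,y)+2^{-n}\Big].
\]
We have $|\partial_wG(\hat y)|\le1$ and $\|w(y+\cdot)\|_3\le2^{-m}\le1/4$. As a polynomial in $x-y$, the sum of the two middle terms in the bracket thus has norm $\|\cdot\|_3$ at most $3/8$. So the bracket is a column of $\Sqr_\Lambda$ for the box whose only nonzero side is $m_d=2m$. To $G$ we apply Lemma \ref{lem:prd} in dimension $d+1$. We use two boxes on complementary sets of variables, each with $a$ sides equal to $n$ and one side, for $x_d$ or $w$, equal to $m$.

In both cases every box used has at most $Cn^{d/2}$ elements. This settles the types $\SOC$ and $\SDP$. The auxiliary boxes, and both main boxes when $d=1$, have at most one nonzero side. For these, $\kappa_\LP\le C\sum_{k=1}^nn/k\le Cn\log n$. For $a\ge1$ the main boxes satisfy
\[
\kappa_\LP\le Cm^{d-2a}\sum_{k=1}^n(n/k)^a\le Cn^{d/2}\sum_{k=1}^nk^{-a}.
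\]
The last sum is $O(\log n)$ for $d\in\{2,3\}$ and is bounded for $d\ge4$.
\end{proof}

\subsection{From Polynomials to Analytic Functions}\label{app:an}

\begin{lemma}\label{lem:glue}
Let $f$ be convex and continuous on $Q$. Let parallelepipeds $P_1,\dots,P_J$, each meeting $Q$, cover $Q$. If a program of type $\T$ and size $s_j$ approximates $f$ within $\ve$ on $P_j\cap Q$ for each $j$, then $\T(f,\ve)\le\sum_js_j+CJ$.
\end{lemma}

\begin{proof}
Add the constraints $x\in P_j\cap Q$ and $t\le\max_Qf+1$ to the $j$th program, and apply Lemma \ref{lem:calc}(v). By convexity the hull lies above the graph of $f-\ve$. It contains each shadow, so its instantiation is at most $f+\ve$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:an}(i)]
Fix $x_0\in Q$, choose $W$ with $W^T\nabla^2f(x_0)W=6I$, and let $z_0$ be the centre of $Q$. Taylor expansion gives
\begin{equation}\label{eq:loc}
\delta^{-2}f\big(x_0+\delta W(z-z_0)\big)=(\text{affine})+3|z|^2+g(z),
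\end{equation}
where $g$ collects the terms of degree at least three in $z-z_0$. By analyticity, $\|g\|_{56}\le\|g(z_0+\cdot)\|_{57}=O(\delta)$. Fix $\delta\le1/2$ with $\|g\|_{56}\le1$.

Let $g_n$ be the part of degree at most $n$ of the series of $g$ in $z$. Then $|g-g_n|\le2^{-n}$ on $Q$. The kernel $\Pnm_{g_n}$ is the tangent gap of $3|z|^2+g_n$ plus $3\cdot2^{-n}$. Lemmas \ref{lem:pnm} and \ref{lem:calc}(iv) give a program of size at most $C\sigma_\T$ that approximates \eqref{eq:loc} within $4\cdot2^{-n}$. Undoing the change of variables, we approximate $f$ within $\ve$ on a parallelepiped centred at $x_0$. This parallelepiped does not depend on $\ve$. Finitely many of them cover $Q$, and Lemma \ref{lem:glue} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:body}]
Near each of its points, $\partial\mathcal B$ is the graph of an analytic function $f$ with positive definite Hessian over a cube $P$ in the tangent plane. If $P$ is small, there is $t_0>\max_Pf$ with $\{(x,t):x\in P,\ f(x)\le t\le t_0\}\subseteq\mathcal B$. Take the program of Theorem \ref{thm:an}(i) and add the constraints $x\in P$ and $t\le t_0$. For small $\ve$, its shadow lies within $\ve$ of $\mathcal B$, and the graph lies within $\ve$ of the shadow. Finitely many such graphs cover $\partial\mathcal B$, whose convex hull is $\mathcal B$. Now apply Lemma \ref{lem:calc}(v).
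\end{proof}

\subsection{The Upper Bound for Finite Smoothness}\label{app:ho}

We use the entropy bound of \citet{KT}: for $0<\delta\le1$, every subset of the unit ball of $C^r(Q)$ contains a $\delta$-net, in the supremum norm, with at most $\exp(C\delta^{-d/r})$ elements.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:ho}]
Rescale as in \eqref{eq:loc}, now with $W^T\nabla^2f(x_0)W=2I$. The remainder has $C^r$ norm $O(\delta^{\min\{1,r-2\}})$, uniformly over $\mathcal H^r_B$. For a fixed small $\delta\le1/3$, boundedly many images of $[1/4,3/4]^d$ cover $Q$. By Lemma \ref{lem:glue} we may therefore assume that
\[
f=|x|^2+g,\qquad\|g\|_{C^r(Q)}\le\eta,
\]
with $\eta=\eta(d,r)$ as small as we need, and it suffices to approximate $f$ within $5\ve$ on $X=[0,1)^d$. In particular,
\begin{equation}\label{eq:two}
\tfrac12|x-y|^2\le D_f(x,y)\le2|x-y|^2 .
\end{equation}
Write $\ell_y$ for the tangent affine function of $f$ at $y$. All ranks below are of type $\LP$.

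\textbf{Step 1: two grids and a dictionary.} For a large constant $A_0$ put
\[
N=\big\lceil A_0(\ve^{-d/r}/n)^{1/(2d)}\big\rceil,\qquad H=N^{-1},\qquad h=N^{-2},\qquad\lambda=\lceil A_0^{-2}n^{1/d}\rceil .
\]
Then $(h/\lambda)^r\le\ve$. Every $x\in X$ has a unique expression
\[
x=Hi+h\mu+hz,\qquad i,\mu\in\{0,\dots,N-1\}^d,\quad z\in[0,1)^d.
\]
The index $i$ specifies a \emph{coarse cell} $Q_i$, and $(i,\mu)$ specifies a \emph{fine cell}. On each fine cell let $\bar f$ be the Taylor polynomial of $f$ of degree $\bar r$ at the corner. As a function of $z$, the scaled remainder $h^{-r}(f-\bar f)$ has $C^r$ norm $O(\eta)$.

Choose a $\lambda^{-r}$-net among these remainders with $\Theta\le\exp(C\lambda^d)$ elements. Replace each element by its piecewise Taylor polynomial of degree $\bar r$ on $\lambda^d$ equal subcubes, and call the results $R_1,\dots,R_\Theta$. For small $\eta$ we have $|R_\theta|\le1$, and each fine cell has a label $\theta=\theta(x)$ such that
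\[
\tilde f(x)=\bar f(x)+h^rR_\theta(z)+2\ve\quad\text{satisfies}\quad f\le\tilde f\le f+4\ve .
\]
We have $\log\Theta\le C(A_0^{-2d}n+1)$, while $\log N\ge cn$ for small $\ve$. Since $r>2$, we can fix $A_0$ so that, for small $\ve$,
\begin{equation}\label{eq:theta}
\Theta\le N,\qquad2h^r\Theta^2\le h^2 .
\end{equation}
Let $S(x,y)=\tilde f(x)-\ell_y(x)\ge0$. By Lemma \ref{lem:calc}(iv), it is enough to show that $S+2^{-n}$ has rank $O(N^d)$.

\textbf{Step 2: splitting the kernel.} We will take a large constant $L$ and then a much larger integer $M>2L$. At the cost of a factor $M^{2d}$, restrict $x$ by fixing the residues of $i$ and $\mu$ modulo $M$. Call indices with these residues \emph{admissible}.

For each $y$, there is at most one admissible $j=j(y)$ with $|Hj-y|\le LH$. If it exists, there is at most one point $a_*=Hj+h\mu$ with $\mu$ admissible and $|a_*-y|\le Lh$. If $a_*$ exists, put
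\[
\theta_*=\theta(a_*),\qquad q_*(z)=h^{-2}(\bar f-\ell_y)(a_*+hz).
\]
In all other cases put $\theta_*=1$ and $q_*=1$. Define
\[
S_0(x,y)=\bar f(x)-\ell_y(x)-2h^r(\theta(x)-\theta_*)^2.
\]
Then $S+2^{-n}=S_1+S_2+S_3$, where
\begin{align*}
S_1&=h^r\big[R_\theta(z)-R_{\theta_*}(z)+2(\theta-\theta_*)^2\big],\\
S_2&=h^2q_*(z)+h^rR_{\theta_*}(z)+2\ve+2^{-n},\\
S_3&=S_0(x,y)-h^2q_*(z).
\end{align*}

\textbf{Step 3: the kernels $S_1$ and $S_2$.} The kernel $S_1$ is nonnegative and has at most $\Theta$ distinct columns. Its rank is thus at most $N$.

If $a_*$ does not exist, $S_2$ is a fixed nonnegative function of $x$. Otherwise $S_2=S(a_*+hz,y)+2^{-n}$. Split the rows according to the subcube containing $z$, and let $\zeta\in[0,1)^d$ be the rescaled coordinate in that subcube. Then $S(a_*+hz,y)=(h/\lambda)^2\phi_y(\zeta)$, where $\phi_y$ is a polynomial of degree at most $\bar r$ that is nonnegative on $Q$. Its part of degree at least two is $|\zeta|^2$ plus terms with coefficients $O(\eta)$.

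Expand $\phi_y$ at a point $\zeta_y$ where it attains its minimum over $Q$. By first-order optimality, its tangent there is nonnegative on $Q$. The rest is $|\zeta-\zeta_y|^2+p_y(\zeta-\zeta_y)$, with $\|p_y\|_3\le1$ for small $\eta$. Lemma \ref{lem:sqr}(i) with $\Lambda=\{0,\dots,\bar r\}^d$ gives rank $O(n)$ on each subcube. Hence $S_2$ has rank $O(n\lambda^d)=O(N^d)$.

\textbf{Step 4: the coarse part of $S_3$.} Write $S_0=E+(\ell_{Hi}-\ell_y)(x)$, where
\[
E(x,y)=\bar f(x)-\ell_{Hi}(x)-2h^r(\theta(x)-\theta_*)^2 .
\]
By \eqref{eq:two} and \eqref{eq:theta}, $E$ is a sum of four products $u(x)v(y)$ with $\sup|u|\sup|v|\le CH^2$. By Lemma \ref{lem:calc}(ii), there is $\gamma=CH^2$, independent of $L$ and $M$, such that both kernels $\gamma\pm E$ have bounded rank. Also by \eqref{eq:two},
\begin{equation}\label{eq:aff}
\tfrac12|x-y|^2-2dH^2\le(\ell_{Hi}-\ell_y)(x)\le2|x-y|^2\qquad(x\in Q_i).
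\end{equation}

Suppose first that $j(y)$ does not exist. Then
\[
S_3=[\gamma+E]+[(\ell_{Hi}-\ell_y)(x)-\gamma-h^2].
\]
For large $L$, the second bracket is a nonnegative affine function on each admissible $Q_i$. So these columns have rank $O(N^d)$.

Suppose now that $j=j(y)$ exists, and move $x$ to $x'=Hj+h\mu+hz\in Q_j$. The difference $S_0(x,y)-S_0(x',y)$ vanishes when $i=j$. Put $\Gamma=2(L+\sqrt d)^2H^2$. When $i\ne j$, the difference equals
\[
[\gamma+E(x,y)]+[\gamma-E(x',y)]+[\Gamma-(\ell_{Hj}-\ell_y)(x')]+[(\ell_{Hi}-\ell_y)(x)-2\gamma-\Gamma].
\]
Fix $j$ and consider the rectangle $\{x:i\ne j\}\times\{y:j(y)=j\}$. On it $x'$ depends on $x$ alone. The first two brackets have bounded rank there. So does the third, which is a nonnegative affine function of $x'\in Q_j$ by \eqref{eq:aff}.

For the last bracket fix $i$ instead, and consider the rectangle $\{x\in Q_i\}\times\{y:j(y)\ne i\}$. There $|Hi-y|\ge(M-L)H$. For large $M$, \eqref{eq:aff} shows that the bracket is a nonnegative affine function on $Q_i$. Summing over $j$ and $i$, we find that $S_0(x,y)-S_0(x',y)$ has rank $O(N^d)$.

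\textbf{Step 5: the fine part of $S_3$.} For the columns with $j(y)$ defined, it remains to treat
\[
S_0(x',y)-h^2q_*(z)=h^2(q_\mu-q_*)(z),\qquad q_\mu(z)=h^{-2}S_0(Hj+h\mu+hz,y).
\]
Here $q_\mu$ is a polynomial of degree at most $\bar r$. Put $\rho=|Hj+h\mu-y|/h$. By \eqref{eq:two}, \eqref{eq:theta} and the bounds on the derivatives of $f$,
\[
\tfrac12\rho^2-1\le q_\mu(0)\le2\rho^2,\qquad\|q_\mu-q_\mu(0)\|_1\le C(1+\rho),
\]
with $C$ independent of $L$ and $M$.

If $a_*$ does not exist, then $\rho>L$ and $q_*=1$, so $q_\mu-q_*$ is dominant for large $L$. If $a_*$ exists, then $q_\mu=q_*$ on its cell, and hence $\|q_*\|_1\le CL^2$. Every other admissible $\mu$ has $\rho\ge M-L$, so $q_\mu-q_*$ is dominant for large $M$. These columns are therefore nonnegative combinations of the $O(N^d)$ functions $\mathbf 1_{\{\mu(x)=\mu\}}(1\pm z^\alpha)$ with $|\alpha|\le\bar r$.

All three kernels have rank $O(N^d)$, and $N^d\le C(\ve^{-d/r}/n)^{1/2}$.
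\end{proof}

\subsection{The Lower Bounds}\label{app:low}

\begin{lemma}\label{lem:count}
Let $s\ge1$, and consider functions on $Q$ whose absolute values and Lipschitz constants are at most $B_0$. With $C$ depending only on $d$ and $B_0$, the following hold.
\begin{enumerate}
\item Those with $\SOC(f,\ve)\le s$ fall into at most $\exp(Cs^2\log(s/\ve))$ classes, each of diameter at most $C\ve$ in the supremum norm.
\item The same holds for $\SDP$, with $s^4$ in place of $s^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a finite $\ve$-net $X\subset Q$, and take a program for $f$. For each $x\in X$ choose a feasible point $(x,t_x,A_x)$ with $t_x\le f(x)+2\ve$. Add the constraints $x\in Q$, $|t|\le B_0+1$ and $\operatorname{tr}A\le\max_{x\in X}\operatorname{tr}A_x$, recording their slacks in new blocks of order one. Now $(x,t)$ is an affine function of the enlarged matrix, and the feasible matrices form a compact convex set $\mathcal S$.

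Restrict each block to its range at a relative interior point of $\mathcal S$. This loses no feasible matrix and preserves the type. The new size is some $\sigma\le s+2d+3$, and $\mathcal S$ now contains a positive definite matrix. After a blockwise congruence, the determinant attains its maximum over $\mathcal S$ at $I$. By first-order optimality, all matrices in $\mathcal S$ have trace $\sigma$.

Parametrize the affine hull of $\mathcal S$ as $I+Uw$, $w\in\R^k$, where $U$ is an isometry for the Frobenius norm. The feasible set $\Omega_U=\{w:I+Uw\succeq0\}$ contains the unit ball. It lies in the ball of radius $\sigma$, because $\|A-I\|_F^2=\operatorname{tr}A^2-\sigma\le\sigma^2$ on $\mathcal S$. Write $(x,t)=v+Tw$. Since the image of the unit ball lies in $Q\times[-B_0-1,B_0+1]$, we have $|v|,\|T\|\le C$.

Suppose that $f$ and $\hat f$ lead to the same block orders and the same $k$, and that their data $(U,T,v)$ and $(\hat U,\hat T,\hat v)$ differ in norm by at most $\delta=\ve/\sigma^2$. If $w\in\Omega_U$, then $I+\hat Uw\succeq-\delta\sigma I$, so $w/(1+\delta\sigma)\in\Omega_{\hat U}$. This point is within $\ve$ of $w$. Hence every $(x,t_x)$ is within $C\ve$ of the second shadow, which lies above the graph of $\hat f-\ve$. The Lipschitz bounds give $\hat f\le f+C\ve$, first on $X$ and then on $Q$. By symmetry, $\|f-\hat f\|_\infty\le C\ve$.

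There are at most $e^{Cs}$ choices of block orders and $k$. The matrix space has dimension $O(s)$ for type $\SOC$ and $O(s^2)$ for type $\SDP$. The data therefore consist of $O(s^2)$, respectively $O(s^4)$, bounded real numbers. Rounding them to a grid of mesh $c\ve s^{-4}$ proves both items.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:an}(ii) and (iii)]
Item (ii) is the standard face count, as in \citet{BN}. Restrict $x$ to the line through an edge of $Q$. The feasible polyhedron of a linear program of size $s$ has at most $2^s$ nonempty faces, and so has its planar shadow. The instantiation is thus affine on a part of the edge of length at least $2^{-s}$. Taking a second difference there gives $c4^{-s}\le4\ve$.

For Item (iii), let the $\xi_\alpha$ be independent and uniform on $[-1,1]$, and put
\[
f(x)=|x|^2+\eta\sum_{\alpha\in\{1,2,\dots\}^d}\xi_\alpha2^{-|\alpha|}\prod_{i=1}^d\cos(\pi\alpha_ix_i).
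\]
For a small fixed $\eta>0$, all these functions are analytic, uniformly bounded and uniformly Lipschitz on $Q$, with $\nabla^2f\succeq I$.

Let $\ve=2^{-n}$ with $n$ large. By orthogonality, membership in one class of Lemma \ref{lem:count} confines $\xi_\alpha$ to an interval of length $C2^{|\alpha|-n}$. At least $cn^d$ indices satisfy $|\alpha|\le n/2$. So each class lies in an event of probability at most $\exp(-c_1n^{d+1})$.

Choose $c_2>0$ small. For $s=c_2n^{d/2}$ in Lemma \ref{lem:count}(i), and for $s=c_2n^{d/4}$ in Lemma \ref{lem:count}(ii), there are then at most $\exp(c_1n^{d+1}/2)$ classes. The resulting probabilities are summable in $n$. By the Borel--Cantelli lemma, almost every $f$ satisfies both lower bounds for all large $n$. Monotonicity in $\ve$ extends them to all small $\ve$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:ho}]
Let $\psi\ge0$ be smooth, with maximum one and compact support in $(0,1)^d$. When $1/h$ is an integer, consider
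\[
f_\xi(x)=|x|^2+\eta h^r\sum_{\mu\in\{0,\dots,1/h-1\}^d}\xi_\mu\,\psi(x/h-\mu),\qquad\xi_\mu\in\{0,1\}.
\]
For a small $\eta$ independent of $h$, these $2^{h^{-d}}$ functions belong to $\mathcal H^r_B$. They are pairwise at distance $\eta h^r$. Choose $h$ of order $\ve^{1/r}$ so that this distance exceeds the class diameter in Lemma \ref{lem:count}. With $s=\max_\xi\SOC(f_\xi,\ve)$, we obtain
\[
s^2\log(s/\ve)\ge c\,\ve^{-d/r}.
\]
The upper bound already proved gives $\log(s/\ve)\le Cn$, and the theorem follows.
\end{proof}

\end{document}
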